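\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{microtype}

\newcommand{\Fact}{\mathrm{Fact}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Regular Covers of Size Polynomial in the Optimum\\ Can Be Found in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An acyclic regular grammar covers a finite language $L$ if it generates every word of $L$.
Finding such a grammar with few productions is the combinatorial core of cut-introduction over unary function symbols.
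Hetzl and Shadman have shown that it is NP-hard to compute the least possible number $k$ of productions.
We give a deterministic polynomial-time algorithm that covers every finite language with $O(\min\{k^2\log^3 N,\ k^{19}\})$ productions, where $N$ is the total length of the words.
Neither the alphabet nor the length of the words is restricted.
We also prove that the exact problem is W[1]-hard for the parameter $k$, even over two letters.
\end{abstract}

\section{Introduction}

The number of productions needed to generate a finite language has been studied since~\cite{Bucher81}.
If the grammar may generate finitely many additional words, one obtains the cover complexity of the language~\cite{EH18,HW19}.
This paper is about its regular version: the least number $\kappa(L)$ of productions in an acyclic regular grammar $G$ with $L\subseteq L(G)$.
A production may carry an arbitrarily long word and still counts once.

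This measure comes from proof theory.
A proof with $\Pi_1$-cuts determines a tree grammar that generates the instance terms of a cut-free proof~\cite{Hetzl12}.
Conversely, every such grammar that covers the instance terms of a cut-free proof yields a proof with $\Pi_1$-cuts, with one weak quantifier inference per production~\cite{HLRW14}.
For a single quantifier, unary function symbols and one constant, these grammars are the acyclic regular ones.
The saving can be exponential, since $k$ productions can generate $2^{\Omega(k)}$ words.
To realize it, one has to find the grammar.
The methods of~\cite{HLRW14,EEH17} do so by enumeration or by MaxSAT solving, without a polynomial bound on the running time.
Eberhard, Ebner and Hetzl~\cite{EEH18} conjectured that deciding $\kappa(L)\le k$, the {\em regular cover problem}, is NP-complete, and Hetzl and Shadman~\cite{HS26} proved this, also for two letters.

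Their theorem concerns the exact optimum.
For the application, the main question is whether a large saving can be found efficiently whenever it exists.
Can one compute in polynomial time a cover whose size is polynomial in $\kappa(L)$?
For the related problem of finding a smallest deterministic automaton consistent with positive and negative examples, Pitt and Warmuth~\cite{PW93} showed that the answer is negative unless $\mathrm{P}=\mathrm{NP}$.

In this paper we show that for regular covers the answer is positive.
Let $N$ be the total length of the words in $L$.
We first compute a cover with $O(\kappa(L)^2\log^3N)$ productions (Theorem~\ref{thm.quadratic}).
Up to logarithmic factors, this leads to approximation ratios $N^{1/3}$ in general and $N^{1/4}$ over a fixed alphabet.
We then remove the dependence on $N$ and compute, still in polynomial time, a cover with $O(\kappa(L)^{19})$ productions (Theorem~\ref{thm.main}).
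We know of no earlier polynomial-time algorithm with either guarantee for words of unrestricted length.
A consequence is a polynomial-time cut-introduction procedure with the same bounds in the unary setting above (Corollary~\ref{cor.cuts}).
Finally, we prove that the exact problem is W[1]-hard for the parameter $k$, even over two letters (Theorem~\ref{thm.w1}).
Under the Exponential Time Hypothesis (ETH), the exponent of the $N^{O(k)}$ exhaustive search is optimal up to a factor $O(\log k)$.
We do not claim that the exponents $2$ and $19$ are optimal, and our algorithms concern words, not arbitrary terms.

The closest algorithmic work we know is on the minimum substring cover problem of Hermelin, Rawitz, Rizzi and Vialette~\cite{HRRV08}, which generalizes the rank of a set of words~\cite{Neraud90}.
Their approximation ratios grow polynomially with the length of the words.
Linear programs over factorizations appear there and in~\cite{CMRS12}.
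Our first algorithm rounds such a program only to a {\em positional cover}, in which factors may overlap.
This notion was introduced in~\cite{HS26} as a tool for a lower bound.
We resolve the overlaps by Je\.z's recompression~\cite{Jez16}, in the form of the popped sequences of~\cite{I17}.
Our second algorithm rests on the fact that some cover of polynomial size has a very short description relative to $L$.
To prove this, we treat the words on the productions from long to short and handle periodic ones separately, a strategy that Bulteau and Komusiewicz~\cite{BK14} used for common string partitions.
The hardness proof stores a relation as a list inside a word, as is usual for string morphism problems~\cite{FSV16}, and refines the binary encoding of~\cite{HS26}.

\section{Preliminaries}

Throughout, $L\subseteq\Sigma^+$ is finite and nonempty, $n=|L|$ and $N=\sum_{w\in L}|w|$.
Excluding the empty word is harmless, as it costs at most one production.
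We write $\Fact(L)$ for the set of nonempty factors of words of $L$, and $\log x$ for $\max\{1,\log_2x\}$.
The {\em positions} $0,\dots,|w|$ of a word $w$ lie between its letters and at its ends.
The interval $[i,j]$ {\em spells} the factor $w[i,j]$ of length $j-i$.
Two intervals are {\em disjoint} if they share no letter.
The length of the longest common prefix of $x$ and $y$ is $\lcp(x,y)$.

\begin{definition}[Regular Cover]
An {\em acyclic regular grammar} has a finite set of nonterminals with a strict linear order $\prec$, a start symbol, and finitely many productions of the form $B\to y$ or $B\to yC$, where $y\in\Sigma^*$ and $B\prec C$.
We call $y$ the {\em label} of the production.
The grammar {\em covers} $L$ if it generates every word of $L$.
The least number of productions in such a cover is $\kappa(L)$.
\end{definition}

A derivation uses each production at most once, and it is determined by the set of productions it uses.
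Hence $\kappa(L)\le n\le 2^{\kappa(L)}$.

\begin{definition}[Layered Cover]
A {\em layered cover} of $L$ is a sequence of finite sets $Y_1,\dots,Y_t\subseteq\Sigma^*$ with $L\subseteq Y_1\cdots Y_t$.
Its {\em size} is $\sum_i|Y_i|$.
\end{definition}

A layered cover gives a covering grammar of the same size: take $A_i\to yA_{i+1}$ for $i<t$ and $y\in Y_i$, and $A_t\to y$ for $y\in Y_t$.
The {\em trivial} layered cover consists of the single set $L$.

An integer $q\ge1$ is a {\em period} of a word if any two of its letters at distance $q$ are equal.
The least period of $x$ is $\per(x)$.
The theorem of Fine and Wilf~\cite{FW65} implies that a word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$.

\begin{lemma}\label{lem.period}
Let $x$ have period $q$, and let $z$ be a factor of $x$ with $|z|\ge2q$.
Then $\per(z)=\per(x)$, and this number divides $q$.
\end{lemma}

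\begin{proof}
We have $\per(z)\le\per(x)\le q$.
By Fine and Wilf, $\gcd(\per(z),q)$ is a period of $z$, so $\per(z)$ divides $q$.
Thus $z[0,q]$ is a power of a word of length $\per(z)$.
Since $x$ is a factor of a power of $z[0,q]$, it has period $\per(z)$.
\end{proof}

\section{Covers of Nearly Quadratic Size}

A {\em $(k,d)$-cover} of $L$ is a covering grammar with at most $k$ productions in which every word of $L$ has a derivation with at most $d$ nonempty labels.
Every cover with $k$ productions is a $(k,k)$-cover.

\subsection{Positional covers}

We first solve an easier problem, in which the chosen factors may overlap.

\begin{lemma}\label{lem.positional}
Given $L$ and $1\le d\le k\le n$, one can in polynomial time either conclude that $L$ has no $(k,d)$-cover, or compute $Z\subseteq\Fact(L)$ with
\[
|Z|\le 1+2k\ln(2dn)
\]
such that every $w\in L$ is the union of at most $2d$ occurrences of words of $Z$.
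\end{lemma}

\begin{proof}
For $w\in L$ consider the directed graph on the positions of $w$ with an arc $(i,j)$ for all $i<j$.
Its paths from $0$ to $|w|$ are the factorizations of $w$.
By linear programming, look for numbers $x_y\ge0$ for $y\in\Fact(L)$ and nonnegative unit flows $f_w$ from $0$ to $|w|$ for $w\in L$ such that, for all $w$ and $y$,
\[
\sum_{y'}x_{y'}\le k,\qquad
\sum_{i<j}f_w(i,j)\le d,\qquad
\sum_{(i,j):\,w[i,j]=y}f_w(i,j)\le x_y .
\]
A $(k,d)$-cover gives a solution: let $x_y$ count its productions with label $y$, and let $f_w$ follow a derivation of $w$.
So we may assume that a solution has been found.

Fix $w$.
The flow $f_w$ is a convex combination of paths.
For $0<t<|w|$ let $\mu(t)$ be the flow through $t$.
Then $\sum_t\mu(t)\le d-1$.
Divide $w$ from left to right into intervals $[a,b]$, each time taking the largest $b\le|w|$ with $\sum_{a<t<b}\mu(t)\le\frac12$.
All intervals except the last satisfy $\sum_{a<t\le b}\mu(t)>\frac12$, so there are at most $2d$ of them.

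Say that $y$ {\em serves} such an interval if some occurrence of $y$ in $w$ contains it.
The paths that avoid the interior of $[a,b]$ have total weight at least $\frac12$, and each of them has an arc containing $[a,b]$.
Hence
\[
\sum_{y\text{ serves }[a,b]}x_y\ \ge\ \tfrac12 .
\]
Over all words there are at most $2dn$ intervals.
By averaging, for every set of them some $y$ serves at least a fraction $1/(2k)$ of the set.
Repeatedly add to $Z$ a word that serves the largest number of unserved intervals.
After more than $2k\ln(2dn)$ steps none is left.
\end{proof}

\subsection{Grammar construction}

To turn overlapping occurrences into a factorization, we have to switch from one occurrence to the next somewhere in their overlap.
The next lemma supplies suitable places.
It is a standard property of recompression~\cite{Jez16,I17}, and we include the proof.

\begin{lemma}\label{lem.cells}
Given $L$ and $Z\subseteq\Fact(L)$, one can compute in polynomial time a factorization
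\[
z=b_1^{e_1}\cdots b_r^{e_r},\qquad b_i\in\Sigma^+,\quad e_i\ge1,\quad r=O(\log N),
\]
of each $z\in Z$ with the following property.
Call the $e_1+\dots+e_r$ intervals into which it divides an occurrence of $z$ the {\em cells} of that occurrence.
Then, in each word of $L$, any two cells of occurrences of words of $Z$ are nested or disjoint.
\end{lemma}

\begin{proof}
We rewrite all words of $L$ simultaneously, alternating two kinds of steps.
A {\em block step} replaces every maximal run $X^e$ of a symbol, with $e\ge2$, by a fresh symbol depending only on $(X,e)$.
A {\em pair step} declares every current symbol to be either left or right, and replaces every factor $XX'$ with $X$ left and $X'$ right by a fresh symbol depending only on $(X,X')$.

After a block step, adjacent symbols are distinct.
A random declaration therefore replaces each adjacent pair with probability $\frac14$.
By the method of conditional expectations we find a declaration that replaces at least a quarter of them.
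So after $O(\log N)$ steps every word is a single symbol.
Each symbol occurrence at each stage stands for an interval of an original word, and any two of these intervals are nested or disjoint.

For $z\in Z$ we maintain a string of current symbols, its {\em core}, which is initially $z$.
The core stands for a fixed interval of $z$.
The invariant is that, in every occurrence of $z$ in a word of $L$, this interval is currently represented by exactly the symbols of the core.
Before a block step, remove the first and the last maximal run from the core.
Before a pair step, remove the first symbol if it is right, and the last symbol if it is left.
Nothing is done to an empty core.
Now no replacement crosses an end of the remaining core, and the replacements inside it depend only on the core.
Performing them preserves the invariant.
At the end the core has at most one symbol, which we also remove.

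We have removed $O(\log N)$ powers of symbols.
Ordered by position and expanded to words over $\Sigma$, they give a factorization of $z$.
By the invariant, every cell is the interval of a symbol occurrence at some stage.
\end{proof}

\begin{lemma}\label{lem.grammar}
Suppose that every word of $L$ is the union of at most $t\le 2N$ occurrences of words of $Z\subseteq\Fact(L)$.
Then a layered cover of $L$ of size $O(t\,|Z|\log^2N)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Factorize each $z\in Z$ as in Lemma~\ref{lem.cells}.
Let $\sigma(z)$ be the list that contains, for $i=1,\dots,r$ in this order, the words $b_i^{2^j}$ with $1\le2^j\le e_i$.
It has $O(\log^2N)$ entries.
By binary expansion of the exponents, every factor of $z$ between two cell boundaries is the product of a subsequence of $\sigma(z)$.
Concatenate the lists $\sigma(z)$ for all $z\in Z$, repeat the result $t$ times, and replace each entry $y$ by the set $\{y,\eps\}$.
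We show that this is a layered cover.

Let $w\in L$.
Take at most $t$ occurrences of words of $Z$ whose union is $w$ and none of which can be omitted.
Write them as $I_a=[i_a,j_a]$, from left to right.
Then $i_a<i_{a+1}\le j_a<j_{a+1}$ and $j_a<i_{a+2}$.

We claim that some $t_a\in[i_{a+1},j_a]$ is a cell boundary of both $I_a$ and $I_{a+1}$.
If $i_{a+1}$ is a cell boundary of $I_a$, take $t_a=i_{a+1}$.
Otherwise $i_{a+1}$ is interior to a cell $C$ of $I_a$, and we let $t_a$ be the right end of $C$.
If $t_a$ were interior to a cell $C'$ of $I_{a+1}$, then $C$ and $C'$ would share a letter, $C$ would start before $C'$, and $C'$ would end after $C$.
This contradicts Lemma~\ref{lem.cells} and proves the claim.

We have $t_a\le j_a<i_{a+2}\le t_{a+1}$.
So the positions $t_a$ cut $w$ into at most $t$ factors, each lying between two cell boundaries of one occurrence.
Each factor can be taken from its own copy of the concatenated list.
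\end{proof}

\begin{theorem}\label{thm.quadratic}
There is a polynomial-time algorithm that, given $L$, computes a layered cover whose size is
\[
O\bigl(kd\,\log(2dn)\,\log^2N\bigr)
\]
for all $k,d$ such that $L$ has a $(k,d)$-cover.
In particular, its size is $O(\kappa(L)^2\log^3N)$.
\end{theorem}

\begin{proof}
For all $1\le d\le k\le n$ apply Lemma~\ref{lem.positional} and, if it returns a set, Lemma~\ref{lem.grammar} with $t=2d$.
Output the smallest among these covers and the trivial one.
If $k>n$, the trivial cover meets the bound.
If $d>k$, then $d$ can be replaced by $k$.
For the last statement take $k=d=\kappa(L)\le n\le N$.
\end{proof}

\begin{corollary}
A smallest covering grammar can be approximated in polynomial time within a factor $O(N^{1/3}\log^3N)$.
Over a fixed alphabet it can be approximated within a factor $O(N^{1/4}\log^{3/2}N)$.
\end{corollary}

\begin{proof}
Let $k=\kappa(L)$.
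Theorem~\ref{thm.quadratic} gives the ratio $O(k\log^3N)$.
For each $\ell\le N$ we may also give each of the at most $N/\ell$ words longer than $\ell$ its own production, and cover the remaining words separately.
These have a $(k,\ell)$-cover, so Theorem~\ref{thm.quadratic} covers them with $O(k\ell\log^3N)$ productions.
For $\ell=\lceil\sqrt{N/k}\,\rceil$ the ratio is $O(\sqrt{N/k}\,\log^3N)$, and $\min\{k,\sqrt{N/k}\}\le N^{1/3}$.

The remaining words are also covered by $\ell$ layers $\Sigma\cup\{\eps\}$.
For fixed $\Sigma$ and $\ell=\lceil\sqrt N\,\rceil$ this gives the ratio $O(\sqrt N/k)$.
The minimum of $k\log^3N$ and $\sqrt N/k$ is at most their geometric mean.
\end{proof}

\section{Covers of Size Independent of the Input Length}

The bound of Theorem~\ref{thm.quadratic} is polynomial in $\kappa(L)$ as long as $\log N$ is.
If $\log N$ is much larger than $\kappa(L)$, then polynomial time suffices to try all descriptions of a cover that have $\kappa(L)^{O(1)}$ bits.
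Writing down the ends of even one label would take about $\log N$ bits, so we cannot describe an optimal grammar directly.
Instead we cut the words at other places, which can be located by comparing words of $L$ with each other.

In this section $k=\kappa(L)$.
Fix a cover with $k$ productions and a derivation for every word of $L$.
By minimality, every production is used.
Number the productions with nonempty labels $1,\dots,k'$, where $k'\le k$, so that their labels satisfy $|y_1|\ge\dots\ge|y_{k'}|$.
If the derivation of $w$ uses production $m$, the interval that it contributes is {\em token $m$} of $w$.
Let $W$ be the concatenation of the words of $L$ in the order of the input.
We regard all intervals as intervals of $W$.

\subsection{Cutting the words}\label{sec.cutting}

The following procedure uses the fixed optimal grammar.
It belongs to the analysis and is not run by the algorithm.

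\begin{definition}[Gap]
A {\em gap} is an interval within a word of $L$, divided into consecutive {\em pieces}: a possibly empty left piece, zero or more tokens, called its {\em inner tokens}, and a possibly empty right piece.
We write the word it spells as $vcu$, where $v$ and $u$ are spelled by the left and right piece and $c$ by the inner tokens.
Its {\em type} is $(v,u)$.
\end{definition}

We maintain a division of every word into gaps and {\em segments}.
Segments are never cut again.
Initially each word is one gap of type $(\eps,\eps)$.
There are rounds $m=1,\dots,k'$, and before round $m$ all inner tokens have numbers at least $m$.
Round $m$ treats the gaps that have token $m$ as an inner token.
We call these gaps {\em active}.
Each word has at most one of them.

Let $D$ be the power of two with $k|y_m|\le D<2k|y_m|$, and let $s=\lfloor D/(8k)\rfloor$.
Then $4s<|y_m|$, and every active gap has $|c|\le D$.
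For each type of active gap choose a shortest active gap of that type as the {\em reference gap}.
Consider an active gap spelling $vcu$, and let its reference gap spell $vc_0u$.
Put
\[
h=\lcp(vcu,\ vc_0u)\ \ge\ |v|,
\]
and let $\theta$ be the position $h$ letters after the start of the gap.

\medskip\noindent
{\bf Case 1: $c=c_0$.}
The gap becomes a segment.

\medskip\noindent
{\bf Case 2: $c\ne c_0$ and $h\ge|v|+3D$.}
Since $|c_0|\le|c|\le D$, we have $c=c_0g$ with $g\ne\eps$, and $\lcp(gu,u)\ge2D$.
Hence $u[0,2D]$ starts with $g$ and has period $|g|\le D$.
Let $\pi=\per(u[0,2D])$.
By Lemma~\ref{lem.period}, $|g|=e\pi$ for an integer $e$, so $g=u[0,\pi]^e$.
Write $u=u'Q$, where $u'$ is the longest prefix of $u$ with period $\pi$, and let $p$ be the suffix of $u'$ of length $\pi$.
Then $|u'|\ge2D$ and $gu'=u'p^e$.
The word $Q$ is empty or starts with a letter different from the first letter of $p$.
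Therefore $h=|vc_0u'|$.

Put $f=\lfloor D/\pi\rfloor$.
As $u'$ ends with $p^f$, we can write $vc_0u'=Pp^f$, and then
\[
vcu=P\,p^{f+e}\,Q .
\]
Cut the gap into these three segments.
The words $P$, $p$ and $Q$ depend only on $m$ and the type.
The middle segment has length
\begin{equation}\label{eq.length}
(f\pi-|c_0|)+|c|,
\end{equation}
and the first summand is nonnegative because $f\pi>D-\pi\ge|c|-|g|=|c_0|$.

\medskip\noindent
{\bf Case 3: $c\ne c_0$ and $h<|v|+3D$.}
Now token $m$ lies in $[\theta-3D,\theta+D]$.
If $s\ge1$, then $D\le16ks$.
Since $|y_m|>4s$, there is then an integer $a$ with $|a|=O(k)$ such that $[\theta+as,\theta+as+2s]$ lies in token $m$.
We fix such an interval and call it the {\em probe} of the gap.
There are three subcases, and which of them applies depends only on $m$.

\begin{enumerate}[label=(\alph*)]
\item {\em $s=0$.}
Cut the gap at the start of token $m$.
This gives two gaps, of types $(v,\eps)$ and $(y_m,u)$.

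\item {\em $1\le s<\per(y_m)$.}
Choose one gap that falls under Case~3 in this round, and let its probe spell $z$.
If $\per(z)>s$, call this probe the {\em template} of the round.
Otherwise $\per(z)$ is not a period of $y_m$.
So if we extend the probe in a suitable direction, we meet a letter of token $m$ that breaks this period.
The template is then the probe extended up to and including the first such letter.
Its least period exceeds $s$, since otherwise it would equal $\per(z)$ by Lemma~\ref{lem.period}.

In both cases the template spells a factor of $y_m$ that has least period greater than $s$ and starts at some position $o$ of $y_m$.
Cut every gap of Case~3 at position $o$ of its token $m$.
This gives two gaps, of types $(v,y_m[0,o])$ and $(y_m[o,|y_m|],u)$.

\item {\em $\pi:=\per(y_m)\le s$.}
By Lemma~\ref{lem.period}, every probe spells a word of least period $\pi$.
The {\em template} of the round consists of the first $\pi$ letters of one fixed probe.
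It spells a primitive word $p$.
In each gap of Case~3 let $R$ be the maximal subinterval that contains token $m$ and has period $\pi$.
Since $p$ is primitive, consecutive occurrences of $p$ in $R$ are exactly $\pi$ apart.

Let $J$ be the first and $J'$ the last piece of the gap that shares at least $2\pi$ letters with $R$.
Token $m$ is such a piece.
Let $t$ be the start of the first occurrence of $p$ in $R\cap J$, and let $t'$ be the end of the last occurrence of $p$ in $R\cap J'$.
Cut at $t$ and $t'$.
The interval $[t,t']$ spells a power of $p$ and becomes a segment.
If $J'$ is the right piece, the part after $t'$ becomes a segment too.
Otherwise this part becomes a gap whose left piece is the rest of $J'$.
The part before $t$ is treated symmetrically.

Note that $R\cap J'$ is the longest prefix of $J'$ with period $\pi$.
So the position of $t'$ within $J'$ depends only on $m$ and the word spelled by $J'$.
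The same holds for $t$ and $J$.
\end{enumerate}

After round $m$, token $m$ is no longer an inner token of any gap.
After the last round, the remaining gaps have no inner tokens, and we declare them segments.

\begin{lemma}\label{lem.segments}
Every word of $L$ is divided into at most $2k+1$ segments.
The segments can be divided into {\em plain} segments, which spell $O(k^5)$ different words, and $O(k^5)$ {\em families}.
For each family there are a word $p\ne\eps$ and an integer $\gamma\ge0$ such that every member spells a positive power of $p$ and has length $\gamma+\sum_{a\in S}|y_a|$ for some $S\subseteq\{1,\dots,k'\}$.
\end{lemma}

\begin{proof}
Each round makes at most two cuts in each word.

In subcases (a) and (b), all new left pieces of a round spell the same word.
In subcase (c), the word spelled by a new left piece is determined by $m$ and the number of the token $J'$.
Hence left pieces spell at most $k^2+1$ different words during the whole procedure, and so do right pieces.
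There are thus $O(k^4)$ types, and $O(k^5)$ pairs of a round and a type.

The middle segments of Case~2 with a given round and type form a family by~\eqref{eq.length}.
Group the segments $[t,t']$ of subcase (c) by the round, by the words spelled by $J$ and $J'$, and by whether $J=J'$.
There are $O(k^5)$ groups.
Within a group, the length of $[t,t']$ is a nonnegative constant plus the lengths of the tokens strictly between $J$ and $J'$.
So each group is a family.

Call all other segments plain.
Those created in a given round from gaps of a given type spell $O(1)$ different words.
Those created after the last round spell $vu$ for a type $(v,u)$.
\end{proof}

\subsection{Short descriptions}

\begin{definition}[Program]
A {\em program} is a sequence of instructions, without branches or loops.
Its instructions are of the following kinds, where $x,x',y,y',z$ and $b_1,\dots,b_r$ denote results of earlier instructions.
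\begin{enumerate}[itemsep=0pt]
\item Compute an integer constant, or one of $x+y$, $x-y$, $xy$, $\lfloor x/y\rfloor$ and $2^x$.
\item Compute the start or the end in $W$ of the $x$-th word of $L$.
\item Compute the length of the longest common prefix, or of the longest common suffix, of $W[x,x']$ and $W[y,y']$.
\item Compute $\per(W[x,x'])$.
\item Compute the start of the $z$-th occurrence of $W[x,x']$ in $W$ among those that start at or after $y$.
\item For a constant matrix $X\in\{0,1\}^{r\times r}$, compute a solution $\xi\in\{0,\dots,N\}^r$ of $X\xi=b$.
\item Output the word $W[x,x']^z$.
\end{enumerate}
A program fails if an instruction is undefined or a number exceeds $8N^2$ in absolute value.
Programs are encoded as bit strings, with constants and references in self-delimiting binary notation of logarithmic length and with matrices written out in full.
\end{definition}

For the sixth kind of instruction we use Kannan's deterministic algorithm~\cite{Kannan87}, which solves an integer linear program with $r$ variables in time $r^{O(r)}$ times a polynomial in the input size.
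A program with at most $\log N$ bits has $r^2\le\log N$, so it can be run in time polynomial in $N$.

\begin{lemma}\label{lem.program}
There is a program with $O(k^8+k\log\log N)$ bits that outputs a set $Y$ of $O(k^6)$ words such that every word of $L$ is a product of at most $(2k+1)^2$ words of $Y$.
\end{lemma}

\begin{proof}
The {\em data} of a round are the numbers $D$ and $s$, the ends of its reference gaps, and the ends of its template if it has one.
We first show that the cuts made in an active gap can be computed from the ends of the gap and these data by $O(1)$ instructions, with constants of absolute value $O(k)$.
We are only claiming that a program exists.
So the choice of the case, of the reference gap and of the constants is built into it.

Comparing the gap with its reference gap gives $\theta$.
In Case~1 there is no cut.
In Case~2 we have $\pi=\per(W[\theta-2D,\theta])$ by Lemma~\ref{lem.period}.
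The cuts are $\theta-\lfloor D/\pi\rfloor\pi$ and $\theta+|g|$, where $|g|$ is the difference between the lengths of the two gaps.
In Case~3(a) we have $D<8k$, so the cut is within $O(k)$ of $\theta$.
In Case~3(b) the cut is the start of an occurrence of the word spelled by the template, and it lies in $[\theta-3D,\theta+D]$.
Such occurrences start more than $s\ge D/(16k)$ apart.
So it is one of the first $O(k)$ occurrences that start at or after $\theta-3D$.

In Case~3(c) the template gives $\pi$.
Let $[i,j]$ be the gap and let $x=\theta+as$ be the start of its probe.
The right end of $R$ is
\[
j_R=x+\pi+\lcp(W[x,j],\,W[x+\pi,j]),
\]
and the left end is found symmetrically.
Compute the start $t_0$ of the first occurrence of $p$ in $R$.
At most $k$ pieces precede $J$ and at most $k$ follow $J'$, and each of them shares fewer than $2\pi$ letters with $R$.
So $t$ and $t'$ are less than $(2k+1)\pi$ away from the respective ends of $R$.
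Hence, for some $0\le a_1,a_2\le2k$,
\[
t=t_0+a_1\pi,\qquad t'=t_0+\bigl(\lfloor(j_R-t_0)/\pi\rfloor-a_2\bigr)\pi .
\]

It follows that all cuts made in one word during rounds $1,\dots,m$ can be computed from the data of these rounds by $O(k)$ instructions.
We call this a {\em replay}.
Apart from constants of size $O(k)$, a replay contains only the number of the word, which is at most $n\le2^k$.

The program computes the data round by round.
It obtains $D$ from the constant $\log_2D$, and then $s$.
The ends of a reference gap are ends of a word or cuts from earlier rounds, so one replay gives them.
One more replay gives the gap from which the template is taken.
From there $O(1)$ instructions give its probe and the template, since a period can be extended as above.
Next, for each word spelled by a plain segment, the program locates one such segment by a replay and outputs the word.

Now consider a family with parameters $p$ and $\gamma$, and put
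\[
\xi=\bigl(\lfloor\gamma/|p|\rfloor,\ \lfloor|y_1|/|p|\rfloor,\ \dots,\ \lfloor|y_{k'}|/|p|\rfloor\bigr)\in\{0,\dots,N\}^{k'+1}.
\]
Let a member spell $p^x$ and have length $\gamma+\sum_{a\in S}|y_a|$.
Let $\chi\in\{0,1\}^{k'+1}$ consist of a $1$ followed by the indicator vector of $S$.
At most $k+1$ fractional parts have been dropped, so
\begin{equation}\label{eq.linear}
\chi\cdot\xi=x-\rho\qquad\text{for an integer }0\le\rho\le k .
\end{equation}
Choose $k'+1$ members, with repetitions allowed, whose vectors $\chi$ span those of all members over $\mathbb{Q}$.
Replays give their ends and $|p|$, and hence their exponents $x$.
With the numbers $\rho$ as constants, the program computes a solution $\xi'\in\{0,\dots,N\}^{k'+1}$ of their equations~\eqref{eq.linear}.
The difference $\xi'-\xi$ is orthogonal to the chosen vectors.
So $\xi'$ satisfies the equation of {\em every} member of the family.
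The program outputs $p$ and the $k'+1$ words $p^{\xi'_a}$.
Every member then spells a product of at most $k'+1+\rho\le2k+1$ output words.

Together with Lemma~\ref{lem.segments}, this gives the claims about $Y$.
No number exceeds $8N^2$ in absolute value, as $k\le N$ and $D<2N^2$.
The program has $k^{O(1)}$ instructions, so a reference takes $O(\log k)$ bits and a replay takes $O(k^2)$ bits.
There are $O(k^6)$ replays and $O(k^5)$ linear systems of $O(k^2)$ bits each.
Each of the at most $k$ constants $\log_2D$ takes $O(\log\log N)$ bits.
\end{proof}

\subsection{Algorithm}

\begin{theorem}\label{thm.main}
There is a deterministic polynomial-time algorithm that, given $L$, computes a layered cover, and hence a covering acyclic regular grammar, of size
\[
O\bigl(\min\{\kappa(L)^2\log^3N,\ \kappa(L)^{19}\}\bigr).
\]
\end{theorem}

\begin{proof}
Run all $O(N)$ programs with at most $\log N$ bits.
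For each output set $Y$, compute by shortest paths the least $t$, if there is one, such that every word of $L$ is a product of at most $t$ words of $Y$.
Then $t$ copies of $Y\cup\{\eps\}$ form a layered cover.
Return the smallest among these covers and the cover of Theorem~\ref{thm.quadratic}.
This takes polynomial time, and the first bound follows from that theorem.

Let $C(k^8+k\log\log N)$ be the bound of Lemma~\ref{lem.program}.
If it is at most $\log N$, the program of that lemma is among those tried, and it gives a cover of size $O(k^8)$.
Otherwise $\log N<2Ck^8$ or $\log N/\log\log N<2Ck$.
In both cases $\log N=O(k^8)$.
Since $n\le2^k$, we also have $\log(2kn)=O(k)$.
Theorem~\ref{thm.quadratic} with $d=k$ now gives a cover of size $O(k^2\cdot k\cdot k^{16})=O(k^{19})$.
\end{proof}

For the application to proofs, read the letters of $\Sigma$ as unary function symbols and let $0$ be the only constant.
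A {\em $\Pi_1$-cut} is a cut on a formula $\forall x\,A$ with $A$ quantifier-free.
As in~\cite{HLRW14}, the {\em quantifier complexity} of a proof is its number of $\forall$-left and $\exists$-right inferences.

\begin{corollary}\label{cor.cuts}
Let $F(x)$ be a quantifier-free formula over unary function symbols and $0$.
From a propositional proof of the sequent $\{F(w0):w\in L\}\vdash$ one can compute in polynomial time a proof of $\forall x\,F\vdash$ with $\Pi_1$-cuts and quantifier complexity $O(\min\{\kappa(L)^2\log^3N,\ \kappa(L)^{19}\})$.
\end{corollary}

\begin{proof}
Compute the layered cover $Y_1,\dots,Y_t$ of Theorem~\ref{thm.main}, and factorize each $w\in L$ as $w_1\cdots w_t$ with $w_i\in Y_i$.
Put $A_0=F$ and $A_i(x)=\bigwedge_{w\in L}F(w_1\cdots w_ix)$.
Every conjunct of $A_i(\alpha)$ is a conjunct of $A_{i-1}(y\alpha)$ for some $y\in Y_i$.
So $\forall x\,A_{i-1}\vdash\forall x\,A_i$ has a proof of polynomial size and quantifier complexity $|Y_i|$.
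The instance $A_t(0)$ and the given propositional proof yield $\forall x\,A_t\vdash$.
Combine these proofs by cuts.
\end{proof}

By~\cite[Theorems~2 and~4]{HLRW14}, a proof of $\forall x\,F\vdash$ with $\Pi_1$-cuts and quantifier complexity $q$ has an associated grammar with at most $q$ productions, which generates the instances of a cut-free proof.
If these include the given instances, then $\kappa(L)\le q$.
So Corollary~\ref{cor.cuts} comes within a fixed polynomial of every such proof.

\section{W[1]-Hardness of the Regular Cover Problem}

The search in the previous section takes time polynomial in $N$, with an exponent independent of $k$.
We show that an optimal cover cannot be found in this way unless $\mathrm{FPT}=\mathrm{W[1]}$.

\subsection{Reduction}

A {\em binary constraint system} consists of a simple graph $H=(V,E)$ without isolated vertices, an orientation of its edges, a domain $\{0,\dots,\nu\}$ with $\nu$ given in unary, and a relation $R_e\subseteq\{0,\dots,\nu\}^2$ for each edge $e$.
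It is {\em satisfiable} if there are values $s_a$ for $a\in V$ with $(s_a,s_b)\in R_e$ for every edge $e=(a,b)$.
Satisfiability is W[1]-hard for the parameter $|E|$, since it includes the clique problem~\cite{DF95}.
It also includes partitioned subgraph isomorphism.
By a theorem of Marx~\cite{Marx10}, under ETH it therefore has no algorithm with running time $f(|E|)\,I^{o(|E|/\log|E|)}$, where $I$ is the input size and $f$ is computable.

For each $\gamma\in V\cup E$ take $20$ new letters, the {\em markers} of $\gamma$, and divide them into four {\em slots} $0,1,2,3$ of five markers each.
When $\gamma$ is understood, $x_i$ ranges over its markers in slot $i$.
For $a\in V$ fix a marker $l_a$ in slot $1$ and a marker $r_a$ in slot $2$.
Take further letters $\#$ and $o_a$ for $a\in V$.
For a vertex $a$ and an edge $e=(a,b)$ put
\begin{align*}
S_a&=\{x_0\,x_1\,o_a^{\nu}\,x_2\,x_3\},\\
M_e&=\#\prod_{(s,t)\in R_e}\bigl(l_a\,o_a^{s}\,o_b^{\nu-t}\,r_b\,\#\bigr),\\
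S_e&=\{x_0M_ex_3,\ \ x_0M_ex_1M_ex_3,\ \ x_0M_ex_2M_ex_3,\ \ x_0M_ex_1M_ex_2M_ex_3\},
\end{align*}
where all choices of the $x_i$ are included and the product is taken in any order.
Let $L=\bigcup_{\gamma}S_\gamma$ and $k=20(|V|+|E|)$.

The value of $a$ will be the place at which a grammar cuts $o_a^\nu$.
To skip $x_1$ or $x_2$ in $S_e$ without extra productions, the grammar will have to reuse one production of $a$ and one of $b$.

\begin{lemma}\label{lem.complete}
If the system is satisfiable, then $\kappa(L)\le k$.
\end{lemma}

\begin{proof}
Let $(s_a)_{a\in V}$ be a solution.
For $e=(a,b)$ put $\alpha=l_ao_a^{s_a}$ and $\beta=o_b^{\nu-s_b}r_b$, and write $M_e=M'\alpha\beta M''$.
Form four layers with one word for each marker:
\[
\begin{array}{c|cccc}
 & Y_0 & Y_1 & Y_2 & Y_3\\ \hline
a\in V & x_0 & x_1o_a^{s_a} & o_a^{\nu-s_a}x_2 & x_3\\[2pt]
e\in E & x_0M' & \alpha\beta M''x_1M'\alpha & \beta M''x_2M'\alpha\beta & M''x_3
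\end{array}
\]
The products along a row give $S_a$ and the words of $S_e$ with four markers of $e$.
The other words of $S_e$ are obtained by replacing the second factor by $\alpha\in Y_1$, the third by $\beta\in Y_2$, or both.
\end{proof}

\begin{lemma}\label{lem.sound}
If $\kappa(L)\le k$, then the system is satisfiable.
\end{lemma}

\begin{proof}
Fix a cover with at most $k$ productions and a derivation of every word.
Let $P_\gamma$ be the set of productions that are used for a word of $S_\gamma$ and contain a marker of $\gamma$.
For $\gamma\ne\gamma'$, a marker of $\gamma'$ occurs in $S_\gamma$ only if $\gamma$ is an edge and $\gamma'$ is a vertex.
This cannot hold in both directions, so the sets $P_\gamma$ are pairwise disjoint.

Call a production of $P_\gamma$ {\em pure} if it contains exactly one marker of $\gamma$.
Suppose that exactly $q$ markers of $\gamma$ occur in no pure production of $P_\gamma$, and let $x$ be one of them.
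Choose five words of $S_\gamma$ that use all four slots, contain $x$, and pairwise share no other marker of $\gamma$.
In each of them the production that generates $x$ contains a second marker of $\gamma$.
So these five productions are distinct.
A production of $P_\gamma$ contains at most four markers of $\gamma$, and hence
\[
|P_\gamma|\ \ge\ (20-q)+\tfrac54q .
\]
Since there are at most $k$ productions, $q=0$ for every $\gamma$.
Moreover, each $P_\gamma$ consists of one pure production per marker, and the grammar has no other productions.

The word $x_0l_ao_a^\nu r_ax_3\in S_a$ can only use productions of $P_a$.
So the productions of $l_a$ and $r_a$ have labels $l_ao_a^{s_a}$ and $o_a^{\nu-s_a}r_a$ for some $0\le s_a\le\nu$.
We show that these values form a solution.

Let $e=(a,b)$, $\alpha=l_ao_a^{s_a}$ and $\beta=o_b^{\nu-s_b}r_b$.
Apart from $P_e$, a word of $S_e$ can only use the two productions with labels $\alpha$ and $\beta$.
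Suppose that $(s_a,s_b)\notin R_e$.
Then $\alpha\beta$ is not a factor of $M_e$.
Neither is $\beta\alpha$, since $r_b$ is always followed by $\#$.

Fix markers $x_0,\dots,x_3$ of $e$, and let $\pi_i$ be the production of $x_i$.
Let $B_i$ be the nonterminal on its left-hand side and, for $i\le2$, let $C_i$ be the nonterminal on its right-hand side.
The derivation of the word with all four markers shows that
\begin{equation}\label{eq.order}
C_0\preceq B_1\prec C_1\preceq B_2\prec C_2\preceq B_3 .
\end{equation}
For $i<j$ choose a word of $S_e$ with the factor $x_iM_ex_j$.
Let $T_{ij}$ be the sequence of productions used strictly between $\pi_i$ and $\pi_j$ in its derivation.
It leads from $C_i$ to $B_j$ and spells a factor of $M_e$.
It can only contain the productions with labels $\alpha$ and $\beta$, each at most once, and it cannot contain both.
By~\eqref{eq.order}, $T_{02}$, $T_{03}$ and $T_{13}$ are nonempty.
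So each of them is a single production.

The labels of $T_{02}$ and $T_{03}$ start at the same position of $M_e$, namely where the label of $\pi_0$ ends.
As $\alpha$ and $\beta$ have no letter in common, $T_{02}=T_{03}$.
Likewise the labels of $T_{13}$ and $T_{03}$ end at the same position of $M_e$, so $T_{13}=T_{03}$.
Comparing the left-hand sides of $T_{02}$ and $T_{13}$ gives $C_0=C_1$, which contradicts~\eqref{eq.order}.
\end{proof}

\subsection{Binary encoding}

Hetzl and Shadman~\cite{HS26} encode a letter by many copies of one binary block.
If the copies are made distinct, the cover complexity is preserved exactly, for every language.

\begin{lemma}\label{lem.binary}
From $L$ one can compute in polynomial time a language $\widehat L\subseteq\{0,1\}^+$ with $\kappa(\widehat L)=\kappa(L)$.
\end{lemma}

\begin{proof}
Assume that every letter of $\Sigma$ occurs in $L$.
Assign to the pairs $(a,t)\in\Sigma\times\{1,\dots,n^2\}$ distinct blocks $\mu_{a,t}$ of the form $10^j1$ with $1\le j\le|\Sigma|n^2$.
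In a concatenation of blocks, every occurrence of a block is one of the concatenated blocks.
Let $\varphi$ be the morphism with $\varphi(a)=\mu_{a,1}\cdots\mu_{a,n^2}$, and put $\widehat L=\varphi(L)$.
Applying $\varphi$ to all labels shows that $\kappa(\widehat L)\le\kappa(L)$.

Conversely, take an optimal cover of $\widehat L$ and a derivation of each word.
The cover has at most $n$ productions, so in total there are fewer than $n^2$ boundaries between consecutive labels.
Hence there is a $t$ such that no boundary is interior to a block $\mu_{a,t}$, for any $a$.
Replace each label by the word that lists, from left to right, the letter $a$ of each block $\mu_{a,t}$ occurring in it.
The derivation of $\varphi(w)$ becomes a derivation of $w$.
So $\kappa(L)\le\kappa(\widehat L)$.
\end{proof}

\begin{theorem}\label{thm.w1}
Deciding whether $\kappa(L)\le k$ is W[1]-hard for the parameter $k$, even for $L\subseteq\{0,1\}^+$.
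Unless ETH fails, it cannot be done in time $f(k)\,N^{o(k/\log k)}$ for any computable function $f$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.complete}, \ref{lem.sound} and~\ref{lem.binary}, a binary constraint system is satisfiable if and only if $\kappa(\widehat L)\le k$.
The language $\widehat L$ is computed in polynomial time, and $20|E|\le k\le60|E|$.
Both claims now follow from the corresponding results for binary constraint systems.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bucher81}
W.~Bucher, H.~A. Maurer, K.~Culik~II, and D.~Wotschke.
Concise description of finite languages.
{\em Theoretical Computer Science}, 14, 1981.

\bibitem{BK14}
L.~Bulteau and C.~Komusiewicz.
Minimum common string partition parameterized by partition size is fixed-parameter tractable.
In {\em Proc.\ SODA}, 2014.

\bibitem{CMRS12}
S.~Canzar, T.~Marschall, S.~Rahmann, and C.~Schwiegelshohn.
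Solving the minimum string cover problem.
In {\em Proc.\ ALENEX}, 2012.

\bibitem{DF95}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
{\em Theoretical Computer Science}, 141, 1995.

\bibitem{EEH17}
S.~Eberhard, G.~Ebner, and S.~Hetzl.
Algorithmic compression of finite tree languages by rigid acyclic grammars.
{\em ACM Transactions on Computational Logic}, 18(4), Article 26, 2017.

\bibitem{EEH18}
S.~Eberhard, G.~Ebner, and S.~Hetzl.
Complexity of decision problems on totally rigid acyclic tree grammars.
In {\em Proc.\ DLT}, 2018.

\bibitem{EH18}
S.~Eberhard and S.~Hetzl.
On the compressibility of finite languages and formal proofs.
{\em Information and Computation}, 259, 2018.

\bibitem{FSV16}
H.~Fernau, M.~L. Schmid, and Y.~Villanger.
On the parameterised complexity of string morphism problems.
{\em Theory of Computing Systems}, 59, 2016.

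\bibitem{FW65}
N.~J. Fine and H.~S. Wilf.
Uniqueness theorems for periodic functions.
{\em Proceedings of the American Mathematical Society}, 16, 1965.

\bibitem{HRRV08}
D.~Hermelin, D.~Rawitz, R.~Rizzi, and S.~Vialette.
The minimum substring cover problem.
{\em Information and Computation}, 206, 2008.

\bibitem{Hetzl12}
S.~Hetzl.
Applying tree languages in proof theory.
In {\em Proc.\ LATA}, 2012.

\bibitem{HLRW14}
S.~Hetzl, A.~Leitsch, G.~Reis, and D.~Weller.
Algorithmic introduction of quantified cuts.
{\em Theoretical Computer Science}, 549, 2014. arXiv:1401.4330.

\bibitem{HS26}
S.~Hetzl and P.~Shadman.
The regular cover problem is NP-complete.
arXiv:2611.16562, 2026.

\bibitem{HW19}
S.~Hetzl and S.~Wolfsteiner.
On the cover complexity of finite languages.
{\em Theoretical Computer Science}, 798, 2019.

\bibitem{I17}
T.~I.
Longest common extensions with recompression.
In {\em Proc.\ CPM}, 2017.

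\bibitem{Jez16}
A.~Je\.z.
Recompression: a simple and powerful technique for word equations.
{\em Journal of the ACM}, 63, 2016.

\bibitem{Kannan87}
R.~Kannan.
Minkowski's convex body theorem and integer programming.
{\em Mathematics of Operations Research}, 12, 1987.

\bibitem{Marx10}
D.~Marx.
Can you beat treewidth?
{\em Theory of Computing}, 6, 2010.

\bibitem{Neraud90}
J.~N\'eraud.
Elementariness of a finite set of words is co-NP-complete.
{\em RAIRO Theoretical Informatics and Applications}, 24, 1990.

\bibitem{PW93}
L.~Pitt and M.~K. Warmuth.
The minimum consistent DFA problem cannot be approximated within any polynomial.
{\em Journal of the ACM}, 40, 1993.

\end{thebibliography}

\end{document}
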